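# Positive Semidefinite Normalisations of Generalised Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance becomes a correlation by normalisation. The Cauchy–Schwarz normalisation yields positive semidefinite matrices but generally misses the values $\pm1$, which the Fréchet–Hoeffding normalisation of Fissler and Pohle attains. We ask how much of the gap between the two can be closed without losing positive semidefiniteness, admitting any function of the generalised covariance and the marginal distributions. If all its $d\times d$ matrices are positive semidefinite, such a function exceeds the Cauchy–Schwarz normalised covariance in absolute value by $O(d^{-1/2})$, away from perfect dependence and uniformly over the marginals. This rate is optimal. For quantile and threshold covariances the optimal rate is $d^{-1}$. We also determine all normalisations that are positive semidefinite in every dimension, and bound more general dependence measures by maximal correlation. The Fréchet–Hoeffding normalisation lies at the other extreme: every symmetric matrix with unit diagonal and remaining entries in $(-1,1)$ is a quantile correlation matrix and a mean correlation matrix.

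*Keywords:* attainability; correlation matrix; dependence measure; quantile correlation; convex order; Schoenberg's theorem

## 1 Introduction

Correlations are seldom computed one at a time. They are collected in matrices for principal component analysis, portfolio selection or spatial prediction, and these methods need positive semidefinite input. A second requirement, *attainability*, concerns the single entries: perfect dependence should give $\pm1$ whatever the marginal distributions. Pearson correlation meets the first requirement and violates the second (Embrechts et al., 2002).

Fissler and Pohle (2023) treat the normalisation of a covariance as a matter of choice. Their *generalised covariance* is $\mathrm{Cov}_{T_1,T_2}(X,Y)=\mathbb E[e_{T_1}(X)e_{T_2}(Y)]$. The *generalised error* $e_T(X)$ is a centred increasing function of $X$ describing its deviation from a functional $T$. Examples are $X-\mathbb E X$ for the mean and $\alpha-\mathbb 1\{X\le q_\alpha(X)\}$ for the $\alpha$-quantile of a continuous distribution. They compare the Cauchy–Schwarz and Fréchet–Hoeffding normalisations,

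$$
r=\frac{\mathrm{Cov}_{T_1,T_2}(X,Y)}{\sqrt{\mathbb E[e_{T_1}(X)^2]\,\mathbb E[e_{T_2}(Y)^2]}},\qquad
\mathrm{Cor}=\frac{\mathrm{Cov}_{T_1,T_2}(X,Y)}{|\mathrm{Cov}_{T_1,T_2}(X,Y^*)|}.
$$

Here $Y^*$ has the law of $Y$. It is comonotonic with $X$ if the numerator is non-negative, and countermonotonic otherwise.

The *generalised correlation* $\mathrm{Cor}$ is attainable, and its authors name correlation matrices among its possible uses. There, attainability has a price. Let $X_1,X_2$ be independent standard uniform variables and $X_3=\max(X_1,X_2)$. Their quantile correlations at levels $1/2,1/2,1/4$ form the matrix

$$
\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix},
$$

whose determinant is $-1$. One may hope for a compromise. *Is there a normalisation that is sharper than the Cauchy–Schwarz one and still produces positive semidefinite matrices?*

### 1.1 Contributions and plan of the paper

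Section 2 defines a normalisation as an arbitrary function $\rho$ of the covariance and the two marginals, and shows that generalised correlation matrices are essentially unconstrained.

Section 3 contains the main result. If all $d\times d$ matrices of $\rho$ are positive semidefinite, $d\ge4$, then

$$
|\rho|\le|r|+\frac{20}{\sqrt d}\left(1+\log\frac1{1-|\mathrm{Cor}|}\right)
$$

for all marginals and all generalised errors of finite positive variance. The rate $d^{-1/2}$ is optimal, even among continuous, strictly increasing normalisations. For fixed marginals, and uniformly for quantile and threshold covariances, the optimal rate is $d^{-1}$. Dividing by constants allows a gain for three variables but none for four.

Section 4 determines all normalisations that work in every dimension. Section 5 treats dependence measures that need not be functions of a single covariance, for which maximal correlation takes the place of $|r|$. Proofs are in the Appendix.

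### 1.2 Related literature

Normalisation by the sharp bounds goes back at least to Cole (1949) for binary variables; see also Pohle et al. (2024). Genest and Nešlehová (2007) use it for ranks and Ai (2022) for the classical covariance. That particular coefficients of this kind give indefinite matrices is well known in psychometrics, where Cole's coefficient is called $\phi/\phi_{\max}$. Gower and Legendre (1986) check many similarity coefficients for positive semidefiniteness, one at a time. Work on compatibility fixes a measure and asks which matrices it attains (Hofert and Koike, 2019; Wang et al., 2019; Phillips, 2026). We know of no earlier result that optimises over the normalisation.

For Gaussian errors, Theorem 4.1 is essentially known. The case of one margin is the theorem of Schoenberg (1942), freed from continuity by Christensen and Ressel (1978). Versions with kernels as coefficients are due to Berg and Porcu (2017) and Guella and Menegatto (2019). These results assume positivity on all correlation matrices. Prescribed non-Gaussian marginals supply far fewer test matrices, and already a single entry is confined to a subinterval of $[-1,1]$.

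The closest work on dependence measures is Robertson (2026), who characterises the $f$-divergences with positive semidefinite mutual information matrices. Replication of variables is used there and here. For continuous measures, a bound like Theorem 5.1 is to be expected from the representation theory of measure-preserving transformations (Neretin, 1996). Our proof does not use that theory.

## 2 Normalisations and positivity

### 2.1 Definitions

A *margin* $i$ is a distribution $F_i$ together with a generalised error of finite positive variance. For $X\sim F_i$, we write $g_i(X)$ for this error scaled to variance one. Throughout, $I$ is an arbitrary set of margins, possibly involving different functionals.

For $X,Y$ with margins $i,j$, we have $r=r_{ij}(X,Y)=\mathbb E[g_i(X)g_j(Y)]$. It ranges over an interval $[r_{ij}^-,r_{ij}^+]$ with $r_{ij}^-<0<r_{ij}^+$. The endpoints are attained exactly by countermonotonic and comonotonic errors (Embrechts et al., 2002, Theorem 4). Thus

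$$
\mathrm{Cor}=r/b,\qquad\text{where } b=r_{ij}^+\text{ if }r\ge0\text{ and }b=|r_{ij}^-|\text{ if }r<0.\tag{2.1}
$$

**Definition 2.1 (Positivity).** A *dependence measure* on $I$ assigns a number $\rho_{ij}(X,Y)$ to all $i,j\in I$ and every joint law of $X\sim F_i$ and $Y\sim F_j$. We require $\rho_{ij}(X,Y)=\rho_{ji}(Y,X)$, $\rho_{ii}(X,X)=1$, and $\rho_{ij}(X,Y)=0$ under independence.

The measure is *$d$-positive* if the matrix of its pairwise values is positive semidefinite for every random vector with at most $d$ components and margins in $I$. Margins may be repeated. It is *positive* if it is $d$-positive for all $d$.

**Definition 2.2 (Normalisation).** A dependence measure is a *normalisation* if $\rho_{ij}(X,Y)=\psi_{ij}(r_{ij}(X,Y))$ for some functions $\psi_{ij}\colon[r_{ij}^-,r_{ij}^+]\to\mathbb R$.

Hence $\psi_{ij}=\psi_{ji}$, $\psi_{ij}(0)=0$ and $\psi_{ii}(1)=1$. No monotonicity, continuity or measurability is assumed.

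### 2.2 Examples

**Example 2.3 (Normalising constants).** Divide the covariance by a constant depending on its sign and on the margins. This gives

$$
\psi_{ij}(r)=c_{ij}^+r\quad(r\ge0),\qquad\psi_{ij}(r)=c_{ij}^-r\quad(r<0),\tag{2.2}
$$

with $c_{ij}^\pm>0$. The Cauchy–Schwarz choice $c_{ij}^\pm=1$ is positive. Since 2-positivity means $|\rho|\le1$, the Fréchet–Hoeffding choice is the largest 2-positive one.

**Example 2.4 (Local covariances).** Quantile and threshold errors take two values. Given the margins, their covariance determines the $2\times2$ table of exceedances. Every dependence measure computed from this table, such as Yule's $Q$ or tetrachoric correlation, is therefore a normalisation.

The failure seen in the introduction can be as severe as the bound $|\mathrm{Cor}|\le1$ permits.

**Proposition 2.5 (Generalised correlation matrices).** *Let $d\ge2$, $\delta\in(0,1]$, and let the positive levels $\alpha_1,\dots,\alpha_d$ satisfy*

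$$
\alpha_2\le\alpha_1\le1/4,\qquad\alpha_{k+1}\le\delta\alpha_{k-1}\alpha_k/2\quad(2\le k<d).
$$

*Let $R$ be a symmetric $d\times d$ matrix with unit diagonal and $|R_{jk}|\le1-\delta$ for $j\ne k$. For any continuous marginal distributions, there is a random vector whose quantile correlation matrix at these levels is $R$. Its exceedance indicators have mean correlation matrix $R$.*

In particular, the smallest eigenvalue can be arbitrarily close to $2-d$.

## 3 Optimality of the Cauchy–Schwarz normalisation

### 3.1 Arbitrary normalisations

**Theorem 3.1 (Largest possible gain).** *Let $\rho$ be a $d$-positive normalisation, $d\ge4$. Consider a pair with $|\mathrm{Cor}|<1$, let $b$ be as in (2.1), and put $\Lambda=-\log(1-|\mathrm{Cor}|)$. Then:*

(i) $|\rho|\le|r|+20(1+\Lambda)/\sqrt d$.

(ii) $|\rho|\le|r|+16(3+4\Lambda/b)/d$.

(iii) *If both errors take two values, then $|\rho|\le|r|+32/d$. This also holds when $|\mathrm{Cor}|=1$.*

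Part (i) is uniform in the margins, whereas part (ii) has a faster rate for fixed margins. By part (iii), the attainability problem that Fissler and Pohle exhibit for the Pearson correlation of quantile errors is shared by every positive measure based on exceedances.

We have not optimised the constants, but none of the rates in $d$ can be improved.

**Theorem 3.2 (Sharpness).** *Let $d\ge4$.*

(i) *For every $\eta>0$ there are two finitely supported margins with mean errors, and a $d$-positive normalisation on them, such that all $\psi_{ij}$ are continuous and strictly increasing and, for every joint law,*

$$
\rho_{12}=\frac{\mathrm{Cor}}{4\sqrt d},\qquad|r_{12}|\le\eta.
$$

(ii) *On any set of margins, the normalisation equal to $\operatorname{sgn}(r)/(d-1)$ for $r<1$, and to $1$ for $r=1$, is $d$-positive.*

For instance, take the supremum of $|\rho|-|r|$ over all margins, all $d$-positive normalisations and all pairs with $|\mathrm{Cor}|\le1/2$. It lies between $1/(8\sqrt d)$ and $34/\sqrt d$. Letting $r\downarrow0$ in Theorem 3.2 (ii) shows that the rate $d^{-1}$ is optimal for every fixed pair of margins.

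### 3.2 Normalising constants

For normalising constants, the gain disappears already in dimension four.

**Proposition 3.3.** *A 4-positive normalisation of the form (2.2) satisfies $c_{ij}^\pm\le1$ for all $i,j$. In particular, generalised correlation is 4-positive on $I$ if and only if it coincides there with $r$.*

**Example 3.4 (Three variables).** Let margins 1 and 2 be the median and the $0.1$-quantile of a continuous distribution. The normalisation $\psi_{11}(r)=\psi_{22}(r)=r$, $\psi_{12}(r)=4r/3$ is 3-positive. So four cannot be replaced by three.

## 4 All positive normalisations

Let $(E,D)=(g_i(X),g_j(Y))$, and let $(E',D')$ be an independent copy. Set $\chi=\pm1$ if $\operatorname{sgn}(E-E')=\pm\operatorname{sgn}(D-D')$ almost surely, and $\chi=0$ otherwise. Thus $\chi$ records whether the errors are strictly monotone functions of each other. It vanishes when $|\mathrm{Cor}|<1$.

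A *kernel* on $I$ means a symmetric function on $I\times I$ whose finite principal submatrices are positive semidefinite.

**Theorem 4.1 (Characterisation).** *The positive normalisations on $I$ are exactly the measures*

$$
\rho_{ij}=\sum_{k\ge1}A_k(i,j)\,r^k+B_1(i,j)\,\chi+B_2(i,j)\,\chi^2,\tag{4.1}
$$

*where $A_1,A_2,\dots,B_1,B_2$ are kernels on $I$ with $\sum_kA_k(i,i)+B_1(i,i)+B_2(i,i)=1$ for all $i$.*

A positive normalisation is thus analytic at $r=0$. This alone excludes different constants for positive and negative covariances.

**Corollary 4.2.** *Let $\rho$ be a positive normalisation and $i,j\in I$.*

(i) *We have $|\rho_{ij}|\le|r|$ whenever $\chi=0$, and for all pairs if $\psi_{ij}$ is continuous.*

(ii) *If $|\rho_{ij}|=|r|>0$ for one pair with $\chi=0$, then $\rho_{ij}=r$ for all pairs or $\rho_{ij}=-r$ for all pairs.*

(iii) *If $|\rho_{ij}|=1>|r|$ for one pair, then $\rho_{ij}=0$ for every pair with $\chi=0$.*

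By (iii), a positive normalisation can repair attainability only by vanishing under all imperfect dependence. The measure $\chi$ does so for continuous marginals and mean errors. It equals one for comonotonic lognormal variables, whose Pearson correlation can be arbitrarily small. The case $|\mathrm{Cor}|=1$ must therefore be excluded from Theorem 3.1 (i).

## 5 Summary correlations and other dependence measures

The summary correlations of Fissler and Pohle average many local covariances and need not satisfy Definition 2.2. To cover them, recall that the *maximal correlation* of $(X,Y)$ is the supremum of the Pearson correlations between non-constant square-integrable functions of $X$ and of $Y$ (Rényi, 1959).

**Theorem 5.1.** *Let $\rho$ be a positive dependence measure. If $(X,Y)$ has a bounded density with respect to the product of its marginals, then $|\rho_{ij}(X,Y)|$ is at most the maximal correlation of $(X,Y)$. If $\rho_{ij}$ is weakly continuous on the laws with marginals $F_i,F_j$, this holds for all such laws.*

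For $i\ne j$ the bound is optimal, since assigning a score function to each margin and correlating the scores defines a positive measure. Finitely supported variables always satisfy the density condition.

**Corollary 5.2.** *Let $F_i,F_j$ be distribution functions of finite support with no common value in $(0,1)$. No positive dependence measure equals one at their comonotonic coupling.*

Hence no choice of weights makes a summary correlation positive once such margins are admitted.

## 6 Conclusion

The two normalisations compared by Fissler and Pohle solve the same extremal problem in different dimensions. The Fréchet–Hoeffding constants are the smallest that keep all $2\times2$ matrices positive semidefinite. The Cauchy–Schwarz constants are the smallest for $4\times4$ matrices and beyond. Non-linear normalisations gain at most an amount of order $d^{-1/2}$ away from perfect dependence. Generalised correlations are therefore suited to interpreting single pairs, while methods that need a guaranteed positive semidefinite matrix have essentially no sharper option than $r$. We leave open the best constants in Theorem 3.1 and its exact dependence on $1-|\mathrm{Cor}|$.

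## Appendix A: Proofs and technical results

We write $M\succeq N$ if $M-N$ is positive semidefinite, and $\|\cdot\|$ for the $L^2$-norm. Any joint law of errors can be realised by drawing each variable conditionally on its error. When dealing with normalisations, we therefore identify variables with their standardised errors.

We use three classical results.

* **Bernstein's theorem** (Widder, 1941, Chapter IV). A function on $[0,1)$ whose forward differences of all orders $k\ge0$ are non-negative is the sum there of a power series about zero with non-negative coefficients.
* **Schoenberg's theorem** (1942, Theorem 2). A continuous function on $[-1,1]$ that maps every correlation matrix entrywise to a positive semidefinite matrix is the sum there of such a series.
* **Strassen's theorem** (1965; with Shaked and Shanthikumar, 2007, Theorem 3.A.5). Let $f_0,f$ be increasing and integrable on $(0,1)$, with $\int_0^uf_0\ge\int_0^uf$ for all $u$ and equality at $u=1$. For standard uniform $U$, there is a variable distributed as $f(U)$ whose conditional mean given $U$ is $f_0(U)$.

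### A.1 Two lemmas

Fix margins $i_1,\dots,i_p$. A *factor model* consists of a random element $Z$ and conditional laws $Q_a(\cdot\mid Z)$ that average to $F_{i_a}$, for $a=1,\dots,p$. Take conditionally independent draws from $Q_a$ and $Q_{a'}$, using two separate draws if $a=a'$. Let $H_{aa'}$ be their CDF covariance, that is, their joint distribution function minus the product of the marginal ones. Let $S_{aa'}$ be their value of $r$.

Then $S$ is the covariance matrix of the conditional means of the errors. Every random vector defines a factor model with $Z$ the vector itself, and $S$ is then the correlation matrix of its errors.

Given the margins, a CDF covariance determines a joint law. We write $\rho[H]$ for the corresponding matrix of values of $\rho$. For a normalisation it equals $\psi[S]=(\psi_{i_ai_{a'}}(S_{aa'}))$. Both $H$ and $S$ are linear under mixing and vanish under independence.

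**Lemma A.1.** *Let $\rho$ be $d$-positive, $d\ge2$, and let $k\ge0$, $n\ge1$ satisfy $2^kpn\le d$. Let $H^0,\dots,H^k$ come from factor models, and let $w_0,\dots,w_k\ge0$ have sum at most one. Then*

$$
\Delta:=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}\,\rho\Big[w_0H^0+\sum_{l\in J}w_lH^l\Big]\succeq-\frac2n\,\mathrm{Id}.
$$

*Proof.* Take one copy $Z_0$ of the factor of model 0 and two copies $Z_l^0,Z_l^1$ of the factor of model $l\ge1$. Let $L$ equal $l$ with probability $w_l$, and $\infty$ otherwise. All these elements are independent.

Given them, draw independent variables $X_{a,\sigma,\nu}$ for $a\le p$, $\sigma\in\{0,1\}^k$ and $\nu\le n$ as follows. If $L=0$, use the $a$th conditional law of model 0 at $Z_0$. If $L=l\in\{1,\dots,k\}$, use that of model $l$ at $Z_l^{\sigma_l}$. If $L=\infty$, use $F_{i_a}$.

Variables with distinct indices $(a,\sigma,\nu)$ and $(a',\sigma',\nu')$ have CDF covariance

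$$
w_0H^0_{aa'}+\sum_{l\in J}w_lH^l_{aa'},\qquad J=\{l:\sigma_l=\sigma_l'\}.
$$

Each $J$ arises from $2^k$ pairs $(\sigma,\sigma')$. Test the matrix of $\rho$ with the coefficients $x_a(-1)^{\sigma_1+\dots+\sigma_k}$. Writing $M=\rho[\sum_{l=0}^kw_lH^l]$, we obtain

$$
0\le2^kn^2\,x^\top\Delta x+2^kn\sum_ax_a^2(1-M_{aa}).
$$

The claim follows since $|\rho|\le1$. ∎

For $d\ge4$, put $\varepsilon=2/\lfloor d/4\rfloor\le16/d$. For $t\in[0,1]$, let $\varphi_i(t)=\rho_{ii}[tH]$, where $H$ is the CDF covariance of $(X,X)$. Then $\varphi_i(0)=0$ and $\varphi_i(1)=1$. For a normalisation, $\varphi_i=\psi_{ii}$ on $[0,1]$.

**Lemma A.2.** *Let $\rho$ be $d$-positive, $d\ge4$. For $0\le s\le s+u\le1$ and $\lambda\in[0,1]$,*

$$
\varphi_i(s+\lambda u)-\varphi_i(s)\le\lambda\big(\varphi_i(s+u)-\varphi_i(s)\big)+\varepsilon.
$$

*In particular, $\varphi_i(t)\le t+\varepsilon$.*

*Proof.* Lemma A.1 with $p=1$ and $k=2$ gives $\varphi_i(t+2h)-2\varphi_i(t+h)+\varphi_i(t)\ge-\varepsilon$. The rest is a standard argument on approximate convexity (cf. Ng and Nikodem, 1993). Subtract from $\varphi_i$ its chord over $[s,s+u]$, and let $M<\infty$ be the supremum of the difference on that interval. Every point of the interval is the midpoint of the nearer endpoint and a point of the interval. Hence $M\le(M+\varepsilon)/2$, so $M\le\varepsilon$. ∎

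### A.2 Proof for Section 2

*Proof of Proposition 2.5.* We construct events $G_k$ of probability $\alpha_k$ such that, for $j<k$,

$$
\mathbb P(G_j\cap G_k)=M_{jk}:=\begin{cases}\alpha_j\alpha_k+R_{jk}\alpha_k(1-\alpha_j),&R_{jk}\ge0,\\(1+R_{jk})\alpha_j\alpha_k,&R_{jk}<0.\end{cases}
$$

Put $s_k=\sum_{l>k}\alpha_l$. As $\alpha_{l+1}\le\alpha_l/8$ for $l\ge2$, we have $\sum_k\alpha_k<1$ and $s_k\le\delta\alpha_{k-1}\alpha_k$ for $k\ge2$. Also, $M_{jk}\ge\delta\alpha_j\alpha_k>0$ and $\alpha_k-M_{jk}\ge\delta\alpha_k(1-\alpha_j)$. Hence

$$
s_k\le M_{jk}\le\alpha_k-s_k.\tag{A.1}
$$

For $k=d,d-1,\dots,1$ and $j<k$, define

$$
w_k=\alpha_k-\sum_{l>k}w_l\theta_{kl},\qquad\theta_{jk}=\frac1{w_k}\Big(M_{jk}-\sum_{l>k}w_l\theta_{jl}\theta_{kl}\Big).
$$

By (A.1) and backward induction, $0<\alpha_k-s_k\le w_k\le\alpha_k$ and $\theta_{jk}\in[0,1]$ for $k\ge2$. Moreover, $\alpha_1\ge w_1\ge\alpha_1-M_{12}-s_2\ge0$.

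Let $L=k$ with probability $w_k$, and $L=0$ otherwise. If $L=0$, no event occurs. Given $L=k\ge1$, let $G_k$ occur, let no $G_l$ with $l>k$ occur, and let the $G_j$ with $j<k$ occur independently with probabilities $\theta_{jk}$. The recursion says that these events have the required probabilities.

Finally, let $U_k$ be uniform on $(0,\alpha_k)$ given $G_k$ and uniform on $(\alpha_k,1)$ otherwise, and apply the marginal quantile functions. The Fréchet–Hoeffding bounds for the covariance of the indicators are $-\alpha_j\alpha_k$ and $\alpha_k(1-\alpha_j)$, so both assertions follow. ∎

### A.3 Proofs for Section 3

*Proof of Theorem 3.1.* Regard $i$ and $j$ as two separate margins, even if they coincide. Reflecting the second error and replacing $\psi_{ij}(r)$ by $\psi_{ij}(-r)$ preserves $d$-positivity. We may thus assume $r=tb$, with $b=r_{ij}^+$ and $t=\mathrm{Cor}\ge0$.

*Step 1: increments.* Suppose a factor model for the two margins has

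$$
S^1=\begin{pmatrix}v_1&\theta b\\\theta b&v_2\end{pmatrix},\qquad\theta>0.
$$

Then $\theta\le1$, since $b$ is the largest possible correlation. Let model 0 be the comonotonic pair. Apply Lemma A.1 with $p=2$, $k=1$ and weights $s$ and $u/\theta$, where $s\in[0,1]$ and $0\le u\le\theta(1-s)$. This yields

$$
\begin{aligned}
|\psi_{ij}((s+u)b)-\psi_{ij}(sb)|^2\le{}&\big(\psi_{ii}(s+v_1u/\theta)-\psi_{ii}(s)+\varepsilon\big)\\
&\times\big(\psi_{jj}(s+v_2u/\theta)-\psi_{jj}(s)+\varepsilon\big),
\end{aligned}\tag{A.2}
$$

with both factors non-negative. We use (A.2) along the points $s_0=0$ and $s_{l+1}=\min\{t,s_l+\theta(1-s_l)\}$. They satisfy $s_m=t$ as soon as $(1-\theta)^m\le1-t$.

*Step 2: a common factor.* Let $f_1,f_2$ be the quantile functions of the two errors. Let $f_0$ be the right derivative of the convex function

$$
u\mapsto\max\Big\{\int_0^uf_1,\int_0^uf_2\Big\}.
$$

It represents the infimum of the two laws in convex order (cf. Müller and Scarsini, 2006). By Strassen's theorem, either error can be drawn with conditional mean $f_0(U)$ given $U$.

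Put $\kappa=\int f_0^2$. Almost everywhere, $f_0$ equals one of $f_1,f_2$, and $f_1+f_2-f_0$ equals the other. Thus $\int(f_1+f_2-f_0)^2\le2$, and

$$
b=\int f_1f_2=\int f_0(f_1+f_2-f_0)\le\sqrt{2\kappa}.\tag{A.3}
$$

*Step 3: large $\kappa$.* Give both errors the conditional mean $f_0(U)$. Then $v_1=v_2=\theta b=\kappa$. Write $\bar\psi=(\psi_{ii}+\psi_{jj})/2$. By (A.2), the inequality of arithmetic and geometric means, and Lemma A.2,

$$
\begin{aligned}
|\psi_{ij}((s+u)b)-\psi_{ij}(sb)|&\le\bar\psi(s+bu)-\bar\psi(s)+\varepsilon\\
&\le b\big(\bar\psi(s+u)-\bar\psi(s)\big)+2\varepsilon.
\end{aligned}\tag{A.4}
$$

Sum over $m=\lceil\Lambda/\theta\rceil$ steps and use $\bar\psi(t)\le t+\varepsilon$. For every value of $\kappa$, this gives

$$
|\rho|\le r+(2m+1)\varepsilon\le r+\varepsilon(3+2\Lambda b/\kappa).
$$

By (A.3), $b/\kappa\le2/b$, which proves (ii). Also $b/\kappa\le\sqrt{2/\kappa}$. If $\kappa\ge\varepsilon$, then $\varepsilon\le1$ and $|\rho|\le r+3(1+\Lambda)\sqrt\varepsilon$, which implies (i).

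*Step 4: small $\kappa$.* Part (i) is trivial if $\varepsilon>1$, so let $\kappa<\varepsilon\le1$. By (A.3), $\int f_0f_1+\int f_0f_2\ge b$. After exchanging the margins if necessary, $\int f_0f_1\ge b/2$.

Let the first error be $f_1(U)$, and give the second the conditional mean $f_0(U)$. This model has $v_1=1$, $v_2=\kappa$ and $\theta\ge1/2$. The first factor in (A.2) is at most $2+\varepsilon\le3$. By Lemma A.2 with $\lambda=\kappa$, the second is at most $2\kappa+2\varepsilon\le4\varepsilon$. Summing over $\lceil\Lambda/\log2\rceil$ steps gives

$$
|\rho|\le\sqrt{12\varepsilon}\,(1+\Lambda/\log2)\le5(1+\Lambda)\sqrt\varepsilon\le20(1+\Lambda)/\sqrt d.
$$

*Step 5: two-valued errors.* The standardised errors take values in $\{-1/x,x\}$ and $\{-1/y,y\}$, say with $x\ge y>0$. Then $b=y/x$. The centred variable with values $-1/x$ and $y$ has variance $b$. Its values lie between the two values of either error, so it can serve as the conditional mean of both. This model has $v_1=v_2=b$ and $\theta=1$. The first inequality in (A.4), with $s=0$ and $u=t\le1$, gives $|\rho|\le\bar\psi(r)+\varepsilon\le r+2\varepsilon$. ∎

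The next two proofs use the following bound. Let $D,V$ be standardised, with $V$ constant outside an event $G$ of probability $q<1$. Replacing $D$ outside $G$ by its conditional mean there does not change $\mathbb E[VD]$. Two applications of the Cauchy–Schwarz inequality then give

$$
(\mathbb E[VD])^2\le\mathbb E[D^2\mathbb 1_G]+\frac{(\mathbb E[D\mathbb 1_G])^2}{1-q}\le\frac{\mathbb E[D^2\mathbb 1_G]}{1-q}.\tag{A.5}
$$

*Proof of Theorem 3.2.* (i) Let $0<p\le1/(4d)$. Margin 1 is Bernoulli with parameter $p$. Margin 2 is symmetric. It takes each of the values $\pm\sqrt d$ with probability $p$, and otherwise the values $\pm\sqrt{(1-2pd)/(1-2p)}$. It has variance one, and

$$
b:=r_{12}^+=-r_{12}^-=\sqrt{pd/(1-p)}.
$$

Put $k(r)=\exp(-\sqrt{2-2r}/(2b))$, and take $p$ so small that $b\le\eta$ and $d\,k(0)\le5/12$. Define

$$
\psi_{11}(r)=r,\qquad\psi_{12}(r)=\frac r{4b\sqrt d},\qquad\psi_{22}(r)=\frac{k(r)-k(0)}{1-k(0)}.
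$$

Consider at most $d$ errors $E_a$ of margin 1 and at most $d$ errors $D_a$ of margin 2. Let $K$ and $\Psi$ be the matrices obtained by applying $k$ and $\psi_{22}$ to the correlations of the $D_a$. Thus $K_{aa'}=\exp(-\|D_a-D_{a'}\|/(2b))$.

If $C$ is the Gram matrix of unit vectors $z_a\in\mathbb R^d$, then

$$
\sum_{a,a'}y_ay_{a'}C_{aa'}^2=\operatorname{tr}\Big[\Big(\sum_ay_az_az_a^\top\Big)^2\Big]\ge\frac1d\Big(\sum_ay_a\Big)^2,
$$

an inequality of Vybíral (2020). A Gaussian kernel matrix is the entrywise square of another one, so it dominates $\mathbf 1\mathbf 1^\top/d$ if its size is at most $d$. Recall that $e^{-x}=\mathbb E e^{-\tau x^2}$ for all $x\ge0$ and a suitable positive random variable $\tau$. Hence $K\succeq\mathbf 1\mathbf 1^\top/d$, and

$$
\Psi\succeq(1-d\,k(0))K\succeq\tfrac7{12}K\succeq0.
$$

Now let $V$ be a standardised linear combination of the $E_a$. It is constant outside an event $G$ of probability at most $pd\le1/4$, and $\mathbb E[D_a^2\mathbb 1_G]\le3pd$. By (A.5), $h_a:=\mathbb E[VD_a]/(2b)$ lies in $[-1,1]$.

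Split $D_a/(2b)$ into $h_aV$ and an orthogonal remainder. For each $\tau$, the Gaussian kernel matrix factors accordingly into an entrywise product. Bound the factor belonging to the remainders below by $\mathbf 1\mathbf 1^\top/d$, apply the Schur product theorem, and average over $\tau$. This gives

$$
K\succeq\tfrac1d\big(e^{-|h_a-h_{a'}|}\big)_{a,a'}.
$$

Let $\xi$ be a centred Gaussian process with covariance $e^{-|s-t|}$, and put $\zeta=\frac12\int_{-1}^1s\xi_s\,\mathrm ds+\xi_1-\xi_{-1}$. Direct integration gives $\mathbb E[\zeta\xi_t]=t$ on $[-1,1]$ and $\mathbb E\zeta^2=7/3$. Applying the Cauchy–Schwarz inequality to $\zeta$ and $\sum_ay_a\xi_{h_a}$, we find

$$
(y^\top h)^2\le\tfrac73\,d\,y^\top Ky\le4d\,y^\top\Psi y.
$$

If $\sum_ax_aE_a=\nu V$, the quadratic form of the full matrix of $\rho$ at $(x,y)$ is therefore

$$
\nu^2+\frac{\nu}{\sqrt d}\,y^\top h+y^\top\Psi y\ge0.
$$

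If $\sum_ax_aE_a=0$, it is $y^\top\Psi y\ge0$.

(ii) Variables with $r=1$ have equal errors and hence identical rows. After removing duplicates, the matrix is diagonally dominant. ∎

*Proof of Proposition 3.3.* Fix a sign and write $c=c_{ij}^\pm$. Let $\pi$ be the average of the product law of the errors and their comonotonic or countermonotonic law, according to the sign. Choose distinct support points $x_1,x_2$ of the first error and $y_1,y_2$ of the second. Let $\pi_l$ be $\pi$ conditioned on the $\eta$-neighbourhood of $(x_l,y_l)$. For small $\delta>0$, there is a law $\pi_0$ with

$$
\pi=(1-2\delta)\pi_0+\delta\pi_1+\delta\pi_2.
$$

With probability $1-2\delta$, draw $(E,D)=(E',D')$ from $\pi_0$. With probability $\delta$, draw the two pairs independently from $\pi_1$ and $\pi_2$. With probability $\delta$, do so in the opposite order. Both pairs have law $\pi$.

For sufficiently small $\delta$, the correlations $r(E,E')$ and $r(D,D')$ are positive, and the four cross-correlations have the chosen sign. Since $c_{ii}^+=c_{jj}^+=1$, testing the matrix of $(E,E',D,D')$ with all vectors $(x,-x,y,-y)$ yields

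$$
c\,\big|\mathbb E[(E-E')(D-D')]\big|\le\|E-E'\|\,\|D-D'\|.
$$

After division by $2\delta$, neither side depends on $\delta$. Letting $\eta\downarrow0$ gives $c|x_1-x_2||y_1-y_2|\le|x_1-x_2||y_1-y_2|$, so $c\le1$. The last assertion follows because generalised correlation has $c_{ij}^\pm=1/|r_{ij}^\pm|\ge1$. ∎

*Proof for Example 3.4.* Only mixed triples matter. It suffices to show that an error of one margin has squared correlation at most $9/16$ with any standardised linear combination $V$ of two errors of the other.

Two median errors $(E,E')$ have the same joint law as $(-E,-E')$. In that case $V$ is symmetric, so $(\mathbb E[V\mathbb 1_G])^2\le\mathbb P(G)/2$ for every event $G$. The squared correlation is at most $0.05/0.09=5/9<9/16$. For two $0.1$-quantile errors, (A.5) gives the bound $0.2/0.8=1/4$. ∎

### A.4 Proofs for Section 4

*Proof of Theorem 4.1.* Given the margins, $\chi$ is a function of $r$: it vanishes in the interior of the range, and each endpoint determines the law of the errors. Moreover, $\chi\ne0$ is an equivalence relation along which the signs multiply. A matrix of values of $\chi$ is thus, after reordering, block diagonal with blocks $vv^\top$. By the Schur product theorem, (4.1) is a positive normalisation.

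Conversely, let $\rho$ be a positive normalisation.

*Step 1: one-sided expansions.* Let $R$ be the correlation matrix of a vector of errors. Apply Lemma A.1 with all models equal to this vector, weights $t,h,\dots,h$, and $n\to\infty$. All forward differences of

$$
t\mapsto x^\top\psi[tR]x,\qquad t\in[0,1],\tag{A.6}
$$

are non-negative. By Bernstein's theorem, (A.6) is a power series with non-negative coefficients on $[0,1)$.

Take a comonotonic or countermonotonic pair, and subtract the series for $x=(1,-1)$ from that for $x=(1,1)$. This gives

$$
\psi_{ij}(r)=\sum_{k\ge1}A_k^+(i,j)r^k\ \text{ on }[0,r_{ij}^+),\qquad\psi_{ij}(r)=\sum_{k\ge1}A_k^-(i,j)r^k\ \text{ on }(r_{ij}^-,0],
$$

with $A_k^\pm$ symmetric. Define $\phi_{k,ij}(r)=A_k^\pm(i,j)r^k$ for $\pm r\ge0$. Comparing coefficients in (A.6) shows that $\phi_k[R]\succeq0$ for every $R$ as above.

*Step 2: the two expansions agree.* For an error $E$ of margin $i$, put $\gamma_i=\mathbb E\max(E,0)>0$. If $|w|\le\gamma_i$, then

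$$
z\mapsto1+\frac w{\gamma_i}\big(\mathbb 1\{z>0\}-\mathbb P(E>0)\big)
$$

is a probability density with respect to the law of $E$, and the resulting law has mean $w$. Averaging it over a centred $w$ restores the law of $E$.

Fix margins $i_1,\dots,i_p$ and finitely many unit vectors $u_\mu\in\mathbb R^N$. Let $Z$ be uniform on $\{-1,1\}^N$, and let $\lambda=\min_a\gamma_{i_a}/\sqrt N$. Given $Z$, draw independent errors $E_{a,\mu,\nu}$, $\nu\le n$, of margin $i_a$ and with conditional mean $\lambda\langle u_\mu,Z\rangle$. Errors with distinct indices have correlation $\lambda^2\langle u_\mu,u_{\mu'}\rangle$.

Test $\phi_k[R]$ with the coefficients $x_ay_\mu/n$ and let $n\to\infty$. The diagonal contribution vanishes, and homogeneity removes $\lambda$. We obtain

$$
\sum_{\mu,\mu'}y_\mu y_{\mu'}\,\phi(\langle u_\mu,u_{\mu'}\rangle)\ge0,\qquad\text{where }\phi(r)=(x^\top A_k^\pm x)\,r^k\text{ for }\pm r\ge0.
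$$

By Schoenberg's theorem, $x^\top A_k^+x=x^\top A_k^-x\ge0$. Hence $A_k:=A_k^+=A_k^-$ is a kernel.

Since $\psi_{ii}\le1$, we have $\sum_kA_k(i,i)\le1$, and therefore $\sum_k|A_k(i,j)|\le1$. The series thus converges uniformly on $[-1,1]$.

*Step 3: the endpoints.* The remainder $\delta_{ij}(r)=\psi_{ij}(r)-\sum_kA_k(i,j)r^k$ vanishes on $(r_{ij}^-,r_{ij}^+)$. Since (A.6) is increasing on the closed interval,

$$
\delta[R]=\lim_{t\uparrow1}\big(\psi[R]-\psi[tR]\big)\succeq0.\tag{A.7}
$$

Let $(E,D)$ be comonotonic or countermonotonic with $\chi=0$, and let $(E',D')$ be an independent copy. After exchanging the roles of $E$ and $D$ if necessary, $\mathbb P(D=D',E\ne E')>0$. So $E$ is not a function of $D$, and $v=\mathrm{Var}(\mathbb E[E\mid D])$ lies in $[0,1)$.

Draw $n$ conditionally independent copies of $E$ given $D$. Their mutual correlation is $v$, and $\delta_{ii}(v)=0$. Applied to these copies and $D$, (A.7) gives $n^2\delta_{ij}(r)^2\le n\,\delta_{ii}(1)\delta_{jj}(1)$ for all $n$. Hence the remainder vanishes whenever $\chi=0$.

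Consequently, (4.1) holds with

$$
B_1(i,j)=\frac{\delta_{ij}(r_{ij}^+)-\delta_{ij}(r_{ij}^-)}2,\qquad B_2(i,j)=\frac{\delta_{ij}(r_{ij}^+)+\delta_{ij}(r_{ij}^-)}2.
$$

To see that these are kernels, let $f_a$ be the quantile functions of finitely many errors. Apply (A.7) to the variables $f_a(U)$ and $f_a(1-U)$, with test vectors $(x,-x)$ and $(x,x)$. The condition on the diagonals is $\psi_{ii}(1)=1$. ∎

*Proof of Corollary 4.2.* Any kernel satisfies $2|A(i,j)|\le A(i,i)+A(j,j)$. Thus

$$
\sum_k|A_k(i,j)|+|B_1(i,j)|+|B_2(i,j)|\le1.
$$

This gives (i) for $\chi=0$, and continuity extends it to the endpoints. In (ii), $0<|r|<1$, so equality forces $|A_1(i,j)|=1$ and all other coefficients vanish. In (iii), the inequality $1\le|r|\sum_k|A_k(i,j)|+|B_1(i,j)|+|B_2(i,j)|$ forces $A_k(i,j)=0$ for all $k$. ∎

### A.5 Proofs for Section 5

*Proof of Theorem 5.1.* We need two inequalities. Let $H$ be the CDF covariance of a pair with both margins equal to $i$. Lemma A.1 with $p=2$, $k=0$ and Lemma A.2 give, as $d\to\infty$,

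$$
|\rho_{ii}[tH]|\le\varphi_i(t)\le t,\qquad t\in[0,1].\tag{A.8}
$$

Next, let $X_1,\dots,X_n$ be conditionally independent copies of $X$ given $Y$. Positivity yields $n^2\rho_{ij}(X,Y)^2\le n+n(n-1)\rho_{ii}(X_1,X_2)$. Hence

$$
\rho_{ij}(X,Y)^2\le\rho_{ii}(X_1,X_2).\tag{A.9}
$$

Suppose $(X,Y)$ has density $1+\tau$ with $|\tau|\le C$. The maximal correlation $m$ is the norm of the integral operator $T\colon L^2(F_j)\to L^2(F_i)$ with integral kernel $\tau$. The cases $m=0$ and $m=1$ are trivial, so assume $0<m<1$.

Let $\tau_N$ be the integral kernel of $(TT^*)^N$. The pair $(X_1,X_2)$ has density $1+\tau_1$. Iterating (A.9) shows that, for $N=1,2,4,\dots$, the number $\rho_{ij}(X,Y)^{2N}$ is at most the value of $\rho_{ii}$ at the density $1+\tau_N$. Moreover,

$$
|\tau_N(x,x')|=\big|\langle\tau(x,\cdot),(T^*T)^{N-1}\tau(x',\cdot)\rangle\big|\le C^2m^{2N-2}=:t_N.
$$

So $1+\tau_N/t_N$ is the density of a law with both marginals $F_i$. For large $N$ we have $t_N\le1$, and (A.8) gives $\rho_{ij}(X,Y)^{2N}\le t_N$. Taking roots and letting $N\to\infty$ proves the first claim.

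For a general pair, write $X=F_i^{-1}(U)$ and $Y=F_j^{-1}(V)$, where the uniform variables $U,V$ are obtained from $X,Y$ by independent randomisation at atoms. Divide $(0,1)$ into $n$ equal cells. Draw $U_n,V_n$ independently and uniformly from the cells containing $U,V$.

The pair $(F_i^{-1}(U_n),F_j^{-1}(V_n))$ has the same marginals as $(X,Y)$, has density at most $n$, and converges almost surely to $(X,Y)$. It arises by randomising $X$ and $Y$ separately. Since conditional expectation is an $L^2$-contraction, its maximal correlation is at most that of $(X,Y)$. Weak continuity completes the proof. ∎

*Proof of Corollary 5.2.* For finite supports, the supremum defining maximal correlation is attained. If it were one at the comonotonic coupling, some non-constant step function on $(0,1)$ would be a function both of $F_i^{-1}$ and of $F_j^{-1}$. Any of its jumps would lie at a common value of $F_i$ and $F_j$. So the maximal correlation is below one, and Theorem 5.1 applies. ∎
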